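# A SHORT PROOF OF THE STAY-WITH-A-WINNER RULE FOR DEPENDENT BERNOULLI BANDITS

Claude

*Autonomous unpublished manuscript*

Samaranayake proved a stay-with-a-winner rule for two dependent Bernoulli arms under either of two covariance conditions. We give a short, self-contained proof. After the outcomes of the second arm are relabeled, both conditions make the posterior means monotone in one order on the observed counts, and a coupling carries this property over to the advantage of the first arm. The original strictness and support assumptions are not needed for the rule. The same coupling gives a strict form of the rule, for finite or infinite horizon.

**1. Introduction.** Berry (1972) showed that, for two independent Bernoulli arms and uniform discounting, an optimal arm remains optimal after it yields a success. Berry and Fristedt (1985, Theorem 4.3.8) treat nonincreasing discount sequences. For dependent arms the rule can fail [Bradt, Johnson and Karlin (1956)]. Kolonko and Benzing (1985) proved it for negatively correlated arms with uniform discounting. Theorem 6.1 of Samaranayake (1992) allows nonincreasing discounting and also covers a class of positively correlated arms. That theorem is contained in Theorem 4.1 below.

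We keep Berry's plan of using a recursion to show that the advantage of an arm is monotone. Yu (2011, Section 3) carries out this plan concisely, by stochastic ordering, for independent arms with conjugate priors. Orderings of the observed counts appear in Benzing, Hinderer and Kolonko (1984) and Kolonko and Benzing (1985), and Rieder and Wagner (1991) obtain related results from the likelihood ratio order.

Three parts of the proof for dependent arms are eliminated here. First, Samaranayake compares pairs of priors through two families of stage-indexed relations, which must be connected to each other and to the covariances and then tracked through a seven-term expansion. We use a single coordinatewise order, which does not involve posterior moments, and a coupling of two coin tosses. Second, the two covariance conditions require different induction hypotheses there. Here they merge before the induction starts. Third, the original proof rests on strict monotonicity of the advantage. We need only weak monotonicity, even for the strict form of the rule. Section 2 sets up the order, Section 3 contains the induction and Section 4 proves the rule.

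The success probabilities $(\theta_1,\theta_2)$ have a prior $G$ on $[0,1]^2$, and given these the outcomes are independent. A success at stage $m$ pays $\alpha_m$. The discount sequence $\mathbf A=(\alpha_1,\alpha_2,\dots)$ is nonnegative and summable, and it has horizon $n\le\infty$ if $\alpha_m=0$ for $m>n$. Put $\mathbf A^{(t)}=(\alpha_{t+1},\alpha_{t+2},\dots)$. Let $V^{(i)}(G;\mathbf A)$ be the supremum of the expected payoff over strategies that begin with arm $i$. The value of the bandit and the advantage of arm 1 are
$$V=\max\{V^{(1)},V^{(2)}\},\qquad \Delta=V^{(1)}-V^{(2)}.$$
We write $\Delta^\pm=\max\{\pm\Delta,0\}$. The posterior after a success on arm 1 is $\sigma_1G$, and we assume $E(\theta_1|G)>0$ so that it is defined.

**2. An order relation on the counts.** A *state* is a vector $x=(s_1,f_1,s_2,f_2)$ of success and failure counts such that
$$\int\theta_1^{s_1}(1-\theta_1)^{f_1}\theta_2^{s_2}(1-\theta_2)^{f_2}\,dG>0.$$
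Deleting observations from a state leaves a state. Let $G_x$ be the posterior at $x$, so that $G_0=G$, and let $S_t$ be the set of states with at most $t$ observations.

Throughout Sections 2 and 3, $\mathbf A$ is nonincreasing with horizon $n$, where $2\le n\le\infty$, and a fixed one of the following conditions holds:

(i) $\operatorname{Cov}(\theta_1-\theta_2,\theta_2|G_x)\ge0$ for all $x\in S_{n-2}$.

(ii) $\operatorname{Cov}(\theta_1,\theta_2|G_x)\le0$ for all $x\in S_{n-2}$.

When $n=\infty$, the condition applies to every state.

DEFINITION 2.1. The *favorable* outcome on arm 1 is a success. On arm 2 it is a success in case (i) and a failure in case (ii). Write $x\preceq y$ if, on each arm, $y$ has at least as many favorable outcomes as $x$ and at most as many unfavorable ones.

Monotonicity of a function of the state always refers to $\preceq$. Let $u_i$ and $v_i$ be the unit vectors that record a favorable and an unfavorable outcome on arm $i$. Let $\eta_i$ be the chance of a favorable outcome, so that $\eta_1=\theta_1$, while $\eta_2=\theta_2$ in case (i) and $\eta_2=1-\theta_2$ in case (ii). Put
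$$\delta=\theta_1-\theta_2,\qquad d(x)=E(\delta|G_x),\qquad p_i(x)=E(\eta_i|G_x).$$

LEMMA 2.1. *For $t<n$, the functions $p_1$, $p_2$ and $d$ are nondecreasing on $S_t$.*

PROOF. We have $\eta_1=\delta+\eta_2$ in case (i) and $\delta=\eta_1+\eta_2-1$ in case (ii). In each case the hypothesis says that the two variables on the right have nonnegative covariance. Since $\operatorname{Cov}(X+Y,X)=\operatorname{Var}X+\operatorname{Cov}(X,Y)$, all covariances among $\eta_1,\eta_2,\delta$ are nonnegative under $G_w$ for $w\in S_{n-2}$. If $\xi$ is any of these three variables, Bayes' formula gives
$$
\begin{aligned}
E(\xi|G_{w+u_i})-E(\xi|G_w)&=\frac{\operatorname{Cov}(\xi,\eta_i|G_w)}{p_i(w)}\ge0,\\
E(\xi|G_w)-E(\xi|G_{w+v_i})&=\frac{\operatorname{Cov}(\xi,\eta_i|G_w)}{1-p_i(w)}\ge0,
\end{aligned}\tag{2.1}
$$
whenever $w+u_i$, respectively $w+v_i$, is a state. Given $x\preceq y$ in $S_t$, pass from $x$ to $y$ by first deleting unfavorable outcomes and then adding favorable ones, one at a time. Each intermediate vector is coordinatewise at most $x$ or at most $y$, so it lies in $S_t$. Thus (2.1) applies to every step. □

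Cases (i) and (ii) will not be distinguished again. For a function $h$ of the state, let
$$P_ih(x)=p_i(x)\,h(x+u_i)+[1-p_i(x)]\,h(x+v_i)$$
be its expectation after one more observation on arm $i$. A term with coefficient zero is omitted.

LEMMA 2.2. *Let $t<n$ and let $h$ be nondecreasing on $S_{t+1}$. If $x\preceq y$ in $S_t$, then*
$$P_ih(y)-P_ih(x)\ \ge\ [p_i(y)-p_i(x)]\,[h(y)-h(x)]\ \ge\ 0.\tag{2.2}$$

PROOF. Draw the successors $X$ of $x$ and $Y$ of $y$ from one uniform variable $U$ on $(0,1)$, making the outcomes favorable when $U<p_i(x)$ and $U<p_i(y)$, respectively. If the outcomes agree, then $X\preceq Y$. By Lemma 2.1 they disagree with probability $p_i(y)-p_i(x)$, and then
$$X=x+v_i\preceq x\preceq y\preceq y+u_i=Y.$$
Take the expectation of $h(Y)-h(X)$. □

**3. Monotonicity of the advantage.** Write $\Delta_t(x)=\Delta(G_x;\mathbf A^{(t)})$ for any state $x$, and define $V_t$ and $V_t^{(i)}$ likewise. The following recursion goes back to Berry (1972). Its proof is included for completeness.

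LEMMA 3.1. *For $t\ge0$,*
$$\Delta_t=(\alpha_{t+1}-\alpha_{t+2})\,d+P_1\Delta_{t+1}^++P_2(-\Delta_{t+1}^-).\tag{3.1}$$

PROOF. Let $m_i(x)=E(\theta_i|G_x)$. Conditioning on the first outcome gives $V_t^{(i)}=\alpha_{t+1}m_i+P_iV_{t+1}$. Also $P_im_j=m_j$ by the tower property, and
$$V_{t+1}=V_{t+1}^{(2)}+\Delta_{t+1}^+=V_{t+1}^{(1)}+\Delta_{t+1}^-.$$
Hence
$$
\begin{aligned}
V_t^{(1)}&=\alpha_{t+1}m_1+\alpha_{t+2}m_2+P_1P_2V_{t+2}+P_1\Delta_{t+1}^+,\\
V_t^{(2)}&=\alpha_{t+1}m_2+\alpha_{t+2}m_1+P_2P_1V_{t+2}+P_2\Delta_{t+1}^-.
\end{aligned}
$$
Both $P_1P_2$ and $P_2P_1$ average over one observation from each arm, so they are equal. Subtraction gives (3.1). □

LEMMA 3.2. *For every integer $t\ge0$, $\Delta_t$ is nondecreasing on $S_t$.*

PROOF. Suppose $n<\infty$, so that $\Delta_t=0$ for $t\ge n$. If $t<n$ and $\Delta_{t+1}$ is nondecreasing on $S_{t+1}$, then so are $\Delta_{t+1}^+$ and $-\Delta_{t+1}^-$. By Lemmas 2.1 and 2.2, all three terms on the right of (3.1) are then nondecreasing on $S_t$. The result follows by backward induction.

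If $n=\infty$, replace $\alpha_m$ by $0$ for $m>N$. The finite case applies, and $\Delta_t$ changes by at most $\sum_{m>N}\alpha_m$. Let $N\to\infty$. □

**4. Staying with a winner.** The rule now follows by comparing two states in $S_1$.

THEOREM 4.1. *Let $\mathbf A$ be nonincreasing with horizon $n$, where $2\le n\le\infty$, and let $G$ satisfy* (i) *or* (ii). *Assume that $\alpha_1=\alpha_2$ or $E(\theta_1|G)\le E(\theta_2|G)$. If $\Delta(G;\mathbf A)\ge0$, then:*

(a) $\Delta(\sigma_1G;\mathbf A^{(1)})\ge0$.

(b) *The inequality in* (a) *is strict if $\alpha_2>0$ and $\operatorname{Var}(\theta_1-\theta_2|G)>0$.*

PROOF. Call arm $i$ *known* if $\theta_i$ is almost surely constant under $G$. Observing a known arm does not change the posterior, so for such an arm $P_i\Delta_t^\pm=\Delta_t^\pm$. Let $y=u_1$, so that $G_y=\sigma_1G$. If arm 2 is known, let $z=0$ and $q=1$. Otherwise let $z=v_2$ and $q=1-p_2(0)>0$. In either case $z\preceq0\preceq y$ in $S_1$, and $P_2\Delta_1^-(0)\ge q\Delta_1^-(z)$.

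(a) Since $v_1\preceq u_1$, Lemma 3.2 gives $P_1\Delta_1^+(0)\le\Delta_1^+(y)$. By assumption $(\alpha_1-\alpha_2)d(0)\le0$. Therefore (3.1) yields
$$0\le\Delta(G;\mathbf A)\le\Delta_1^+(y)-q\,\Delta_1^-(z).\tag{4.1}$$
Hence $\Delta_1(y)>0$ or $\Delta_1(z)\ge0$. As $\Delta_1(y)\ge\Delta_1(z)$, this proves (a).

(b) Suppose $\Delta_1(y)=0$. The argument just given shows that $\Delta_1(z)=0$ too. We show that this tie persists.

Assume $\Delta_t(y)=\Delta_t(z)$, where $1\le t<n$. The three terms on the right of (3.1) are nondecreasing on $S_t$, so each takes the same value at $y$ and $z$. For the first term this says that
$$(\alpha_{t+1}-\alpha_{t+2})\,[d(y)-d(z)]=0.\tag{4.2}$$
Each of the other two has the form $P_ih$, and $P_ih(y)=P_ih(z)$ forces $h(y)=h(z)$. Indeed, if arm $i$ is known, then $P_ih=h$. If it is not, then (2.1) with $w=0$ and $\xi=\eta_i$ gives $p_i(y)>p_i(z)$, and (2.2) applies. Thus $\Delta_{t+1}^\pm(y)=\Delta_{t+1}^\pm(z)$, and so $\Delta_{t+1}(y)=\Delta_{t+1}(z)$.

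It follows that (4.2) holds for all $1\le t<n$, and summing gives $\alpha_2[d(y)-d(z)]=0$. Hence $d(z)=d(0)=d(y)$. By (2.1), $\delta$ is uncorrelated under $G$ with $\eta_1$ and with $\eta_2$, the latter being automatic if arm 2 is known. Since $\delta$ is an affine function of $(\eta_1,\eta_2)$, we get $\operatorname{Var}(\delta|G)=0$, a contradiction. □

REMARK. Theorem 6.1 of Samaranayake (1992) is statement (a) under three further assumptions: the covariance condition holds on all of $S_n$, one marginal of $G$ is nondegenerate and, in case (i), $\operatorname{Cov}(\delta,\theta_2|G)>0$. These imply $\operatorname{Var}(\delta|G)>0$. This is immediate in case (i), and in case (ii)
$$\operatorname{Var}(\delta|G)\ge\operatorname{Var}(\theta_1|G)+\operatorname{Var}(\theta_2|G)>0.$$
So under the original assumptions, with $\alpha_2>0$, part (b) shows that arm 1 is the only optimal arm after the success. Corollary 6.2(a) of that paper, that $\Delta(G;\mathbf A)>0$ implies $\Delta(\sigma_1G;\mathbf A^{(1)})>0$, can be read from (4.1).
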